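\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of a Bernstein type inequality for sums of selections from arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For an array with entries $a_{i,j,k}\in[0,1]$ and independent uniform permutations $\sigma$ and $\pi$, Banerjee and Sordello used exchangeable pairs to prove Bernstein type inequalities for $\sum_{i,j}a_{i,j,\sigma(i)}$ and $\sum_i a_{i,\sigma(i),\pi(i)}$. We give a self-contained proof of both in about a page. Its main step is an elementary proof of a known inequality for permanents, by one extremal choice and the Cauchy--Schwarz inequality in the plane. The argument improves the constants of the second bound, removes its shift and error terms, and gives the same bound for arrays of every dimension with entries in $[0,1]$.
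\end{abstract}

\section{Arrays and Tail Bounds}

Fix numbers $a_{i,j,k}\in[0,1]$, indexed by $i,j,k\in[n]=\{1,\dots,n\}$. Two independent uniform permutations $\sigma$ and $\pi$ of $[n]$ determine the sums
\begin{equation}\label{def:stat}
T_1:=\sum_{i=1}^n\sum_{j=1}^n a_{i,j,\sigma(i)}
\qquad\text{and}\qquad
T_2:=\sum_{i=1}^n a_{i,\sigma(i),\pi(i)}.
\end{equation}
Their model is the matrix statistic $T_3:=\sum_i a_{i,\sigma(i)}$ of Hoeffding's combinatorial central limit theorem \cite{Hoe}. For matrices with entries in $[0,1]$, Chatterjee \cite{Cha} showed that $\P(|T_3-\E T_3|\ge t)\le2\exp\{-t^2/(4\E T_3+2t)\}$. Banerjee and Sordello adapted his method of exchangeable pairs to three dimensions, with the following result.

\begin{theorem}[Theorem 1.2 in \cite{BS}]\label{thm:BS}
For an array with entries in $[0,1]$ and $t>0$, the sums \eqref{def:stat} satisfy
\begin{align}
\P(|T_1-\E T_1|\ge t)&\le2\exp\left\{-\frac{t^2}{2n(2\E T_1+t)}\right\},\label{eq:T1}\\[4pt]
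\P(|T_2-\E T_2|\ge t)&\le2\exp\left\{-\frac{(t-3+O(1/n))^2}{12\E T_2+18+6(1+O(1/n))(t-3)}\right\},\label{eq:T2}
\end{align}
where in \eqref{eq:T2} the shifted deviation $t-3+O(1/n)$ is taken to be nonnegative.
\end{theorem}

\noindent
The last condition is implicit in \cite{BS}; without it, \eqref{eq:T2} can fail (Remark \ref{rem:range}). We obtain both bounds from a single statement, which also provides the $d$-dimensional extension proposed in the concluding section of \cite{BS}.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $d\ge2$, and let $a_{i_1,\dots,i_d}\in[0,1]$ for $i_1,\dots,i_d\in[n]$. Let $\pi_1,\dots,\pi_{d-1}$ be independent uniform permutations of $[n]$, and put $T:=\sum_{i=1}^n a_{i,\pi_1(i),\dots,\pi_{d-1}(i)}$. Then for every $t>0$,
\begin{equation}\label{eq:main}
\P(|T-\E T|\ge t)\le2\exp\left\{-\frac{t^2}{4\E T+2t}\right\}.
\end{equation}
\end{theorem}

\noindent
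Thus Chatterjee's bound holds unchanged in every dimension. For $T_2$, this gains a factor of three in the exponent and removes the shift and the error terms.

Other tail bounds for $T_3$ have been proved by zero bias couplings \cite{GI}, size bias couplings \cite{CGJ} and a modified log-Sobolev inequality \cite{Pol}. The closest earlier argument is that of Eberhard \cite[Section 4]{Ebe}, who deduced a Bernstein inequality for $T_3$ by quoting the permanent inequality of Carlen, Lieb and Loss \cite{CLL}. We use the same reduction. Our contribution is a short direct proof of the permanent inequality in all dimensions, and the observation that it yields Theorems \ref{thm:BS} and \ref{thm:main}. No result from the cited papers is assumed.

\section{On the permanent inequality}

Let $V:=[n]^{d-1}$ and $Z_i:=(\pi_1(i),\dots,\pi_{d-1}(i))$, so that $T=\sum_i a_{i,Z_i}$. For a real function $f$ on $V$, write
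\[
\|f\|:=\Big(\frac1{|V|}\sum_{v\in V}f(v)^2\Big)^{1/2}.
\]
Each $Z_i$ is uniform on $V$, so $\|f\|^2=\E[f(Z_i)^2]$. The next lemma is all we need to know about the dependence among the $Z_i$. It is proved in Section \ref{sec:proofs}.

\begin{lemma}\label{lem:prod}
For all functions $f_1,\dots,f_n:V\to[0,\infty)$,
\[
\E\prod_{i=1}^n f_i(Z_i)\le\prod_{i=1}^n\|f_i\|.
\]
\end{lemma}

\begin{remark}
The statement of the lemma is known. For $d=2$ its left side is a permanent divided by $n!$, and the inequality is due to Carlen, Lieb and Loss \cite[Theorem 1.1]{CLL} and to Cobos, K\"uhn and Peetre \cite[Theorem 5.1]{CKP}. For general $d$ it is a special case of a theorem of Roos \cite[Theorem 2.1]{Roos}.

The idea of averaging the squares $f_i^2$ until they become constant comes from the first proof in \cite{CLL}, which runs the heat flow on the symmetric group. We replace the flow by a single transposition and the classical device of smoothing an extremal configuration. We know of no earlier source for this form of the proof.
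\end{remark}

\section{Strategy of the Proof}

Call a map $\tau:V\to V$ a \emph{swap} if it applies a transposition of $[n]$ to one coordinate and leaves the other coordinates alone. Whatever the dimension, a swap moves exactly two of the points $Z_1,\dots,Z_n$. So if we replace $f_i(v)$ and $f_i(\tau v)$ by their quadratic mean, for all $i$ and $v$, only two factors of $\prod_i f_i(Z_i)$ are affected. Cauchy--Schwarz then shows that the expected product does not decrease, while the norms stay fixed. This reduces Lemma \ref{lem:prod} to constant functions, for which it is an equality. The tail bound then follows from the usual Chernoff calculation for independent summands.

For comparison, the proof in \cite{BS} starts from Chatterjee's abstract concentration theorem, which rests on a differential inequality for the moment generating function. It builds separate exchangeable pairs for $T_1$ and $T_2$, the second from two opposite $3$-cycles. It then estimates their conditional first and second moments, and controls a remainder caused by repeated indices. None of these steps occurs below. We also avoid the work in the proofs of Lemma \ref{lem:prod} given in \cite{CLL} and \cite{Roos}: differentiation along the heat flow or an induction over subpermanents in the former, and Laplace expansions with an inequality for subset convolutions in the latter.

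\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:prod}]
For a tuple $g=(g_1,\dots,g_n)$ of nonnegative functions on $V$, put $\Phi(g):=\E\prod_i g_i(Z_i)$. Let $K$ be the set of such tuples with $\Phi(g)\ge\Phi(f)$ and $\|g_i\|=\|f_i\|$ for all $i$. It is compact and contains $f$, so we may choose $g\in K$ maximizing $\sum_{i,v}g_i(v)$. It suffices to show that each $g_i$ is constant, because then $\Phi(f)\le\Phi(g)=\prod_i\|f_i\|$.

Let $\tau$ be the swap that exchanges the values $j\ne k$ in coordinate $r$, and define
\[
h_i(v):=\sqrt{\frac{g_i(v)^2+g_i(\tau v)^2}{2}},\qquad\text{so that}\quad\|h_i\|=\|g_i\|.
\]
Put $p=\pi_r^{-1}(j)$ and $q=\pi_r^{-1}(k)$. By Cauchy--Schwarz,
\[
g_p(Z_p)\,g_q(Z_q)+g_p(\tau Z_p)\,g_q(\tau Z_q)\le2\,h_p(Z_p)\,h_q(Z_q).
\]
For $i\notin\{p,q\}$ we have $\tau Z_i=Z_i$, and hence $g_i(Z_i)=g_i(\tau Z_i)=h_i(Z_i)$. Multiplying by these factors gives
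\[
\prod_i g_i(Z_i)+\prod_i g_i(\tau Z_i)\le2\prod_i h_i(Z_i).
\]
Both products on the left have expectation $\Phi(g)$, since $(j\ k)\circ\pi_r$ is again uniform and independent of the other permutations. Thus $\Phi(g)\le\Phi(h)$, and $h\in K$.

Now $h_i(v)\ge\frac12\big(g_i(v)+g_i(\tau v)\big)$, with equality only if $g_i(v)=g_i(\tau v)$. If even one of these inequalities were strict, summing them would give $\sum_{i,v}h_i(v)>\sum_{i,v}g_i(v)$, contrary to the choice of $g$. So each $g_i$ is invariant under every swap. Any two points of $V$ are joined by a sequence of swaps, so each $g_i$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $X_i=a_{i,Z_i}$ and $\mu=\E T$. We may assume $\mu>0$, since otherwise $T=0$. For real $\lambda$ and $x\in[0,1]$, convexity gives $e^{2\lambda x}\le1+(e^{2\lambda}-1)x$, and so $\E e^{2\lambda X_i}\le\exp\{(e^{2\lambda}-1)\E X_i\}$. Apply Lemma \ref{lem:prod} with $f_i(v)=e^{\lambda a_{i,v}}$. For $|\lambda|<1$ we get
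\[
\E e^{\lambda(T-\mu)}
\le e^{-\lambda\mu}\prod_i\big(\E e^{2\lambda X_i}\big)^{1/2}
\le\exp\left\{\mu\,\frac{e^{2\lambda}-1-2\lambda}{2}\right\}
\le\exp\left\{\frac{\mu\lambda^2}{1-|\lambda|}\right\},
\]
where the last step uses the exponential series and $2^{m-1}\le m!$. For $0<\lambda<1$, Markov's inequality applied to $e^{\lambda(T-\mu)}$ and $e^{-\lambda(T-\mu)}$ therefore gives
\[
\P(|T-\mu|\ge t)\le2\exp\left\{-\lambda t+\frac{\mu\lambda^2}{1-\lambda}\right\}.
\]
Take $\lambda=t/(2\mu+t)$. Then $\mu\lambda/(1-\lambda)=t/2$, and the exponent equals $-\lambda t/2=-t^2/(4\mu+2t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BS}]
The numbers $b_{i,k}:=\frac1n\sum_j a_{i,j,k}$ lie in $[0,1]$, and $T_1/n=\sum_i b_{i,\sigma(i)}$. Inequality \eqref{eq:main} for this matrix, with $t/n$ in place of $t$, is exactly \eqref{eq:T1}.

For $d=3$ we have $T=T_2$. If $t\ge2$ and $|\varepsilon|,|\varepsilon'|\le2/3$, then $|t-3|\le t-1$, and so
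\[
(t-3+\varepsilon)^2\le t^2
\qquad\text{and}\qquad
18+6(1+\varepsilon')(t-3)=6t+6\varepsilon'(t-3)\ge2t.
\]
Hence \eqref{eq:main} implies \eqref{eq:T2} with any such $\varepsilon,\varepsilon'$ as its two error terms. In particular, both can be taken to be zero for every $n$. The range $t\ge2$ includes all $t$ with $t-3+\varepsilon\ge0$.
\end{proof}

\begin{remark}\label{rem:range}
No range of $t$ is stated for \eqref{eq:T2} in \cite{BS}, but the proof there applies a tail bound at level $t-3+O(1/n)$, which must be nonnegative. Some restriction is necessary. Let $n$ be even, and let $a_{i,j,k}$ be $1$ if $i=1$ and $j\le n/2$, and $0$ otherwise. Then $T_2$ is uniform on $\{0,1\}$. At $t=1/4$ the left side of \eqref{eq:T2} is $1$, while the right side tends to $2e^{-121/120}<1$ as $n\to\infty$. The bound \eqref{eq:main} holds for all $t>0$.
\end{remark}

\section{Conclusion and an Extension}

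The dependence among the summands was handled entirely by Lemma \ref{lem:prod}, whose exponent $2$ is the number of selected points that a swap moves. This explains why the constants in \eqref{eq:main} do not depend on $d$.

The assumption that the entries lie in $[0,1]$ was needed only for the Chernoff calculation, so other versions of that calculation can be used instead, as in \cite{Ebe} for $d=2$. For example, let the entries be real, suppose that $Y_i:=X_i-\E X_i$ satisfies $|Y_i|\le b$ for all $i$, and let $s^2:=\sum_i\Var X_i>0$. For $b|\lambda|<1$,
\[
\E e^{2\lambda Y_i}\le1+\Var X_i\sum_{m\ge2}\frac{2^m|\lambda|^m b^{m-2}}{m!}
\le\exp\left\{\frac{2\lambda^2\Var X_i}{1-b|\lambda|}\right\}.
\]
Lemma \ref{lem:prod} then gives $\E e^{\lambda(T-\E T)}\le\exp\{s^2\lambda^2/(1-b|\lambda|)\}$. Markov's inequality with $\lambda=\pm t/(2s^2+bt)$ yields, for every $d\ge2$ and $t>0$,
\[
\P(|T-\E T|\ge t)\le2\exp\left\{-\frac{t^2}{4s^2+2bt}\right\}.
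\]

\end{document}
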